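# A Wald–Wolfowitz Theorem for Memoryless Sequential Classification When the Log-Likelihood Ratio Has a Log-Concave Density

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequential classifier is called memoryless if, at each iteration, it knows only the current observation and the number of the iteration. This paper asks when the thresholds of such a classifier should change with time. The observations are independent, and the two class distributions are known.

The question is answered when the log-likelihood ratio has a log-concave density. A test with constant thresholds inside the support is undominated among memoryless tests if and only if it is *balanced*, meaning that both classes give the same probability to the interval between the thresholds. A balanced test minimizes both expected sample sizes at once, among all memoryless tests with no larger error probabilities. Whenever sampling is worth its cost, the thresholds of every Bayes memoryless test converge to those of a balanced test. Log-concavity cannot simply be dropped: for gamma classes differing in scale, all balanced tests are optimal exactly when the shape parameter is at least one.

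Two sharp comparisons are obtained for Gaussian classes with equal variance, as the errors tend to zero. Spending the same error probability at each iteration takes $e/2$ times the least expected number of observations of a memoryless test. If the two errors are in a fixed ratio other than one, varying the thresholds reduces the expected number by a power of the error, and the exponent is determined.

## CHAPTER I. INTRODUCTION

### I.1 The Memoryless Classification Problem

Chapter II of the report [1] proposes a sequential classifier in which each observation is compared with two thresholds. An observation outside them decides the class. An observation between them is discarded, and the next one is compared with a narrower pair. The thresholds are set so that every iteration contributes the same estimated probability of error, and they eventually meet.

This schedule was chosen to make the error easy to estimate. It leaves a more basic question. If old observations are discarded, can anything be gained by moving the thresholds, and where should they move?

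When all observations are remembered, Wald and Wolfowitz [2] proved that constant thresholds on the accumulated likelihood ratio minimize both expected sample sizes. A memoryless classifier has no accumulated ratio. Yet the mere fact that it has not stopped is evidence about the class, and the amount of this evidence depends on its own earlier thresholds.

### I.2 Earlier Work

The memoryless test with constant thresholds is the repetitive group sampling plan of Sherman [3], with a group regarded as one observation. Later work, such as [4], minimizes the average sample number numerically within this constant class.

In finite memory testing, Hellman and Cover [5] found the least limiting error of time-invariant rules. Cover [6] and Koplowitz [7] showed that a few states and a clock can drive the error to zero. Cover, Freedman and Hellman [8] showed that optimal time-varying rules for a fixed sample size may be taken to be deterministic likelihood ratio rules. Mullis and Roberts [9] and Sandell [10] treated finite memory design as an optimal control problem. A recent survey is [11].

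The threshold form of an optimal rule is therefore to be expected. What appears to be new is the balance criterion, the simultaneous optimality of balanced tests against all time-varying memoryless competitors, and the convergence of optimal thresholds.

### I.3 The Approach Taken in this Paper

Passing through an auxiliary Bayes problem is the method of [2]. Optimal paths in that problem are shown to be monotone by combining a sign-change argument from total positivity [12] with an exchange argument of the kind used in optimal growth theory [13]. Convergence to a belief that is unchanged by the absence of news has an analogue in the Poisson attention model of Che and Mierendorff [14]. The step particular to the present problem is a hazard rate estimate showing that there is only one possible limit.

### I.4 General Outline

Chapter II treats the Bayes problem. Chapter III proves the optimum property of balanced tests and its converse. Chapter IV gives the Gaussian comparisons.

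## CHAPTER II. THE BAYES MEMORYLESS TEST

This chapter shows that optimal thresholds converge to a balanced pair.

### II.1 Assumptions

The observations are independent, with distribution $P$ in class 1 and $Q$ in class 2. These distributions are known, distinct and mutually absolutely continuous. Let $Z=\log(dQ/dP)(X)$. The following is assumed except in Sections III.2 and III.3.

**(L)** Under $P$, the variable $Z$ has a log-concave density $f$.

Let $J$ be the interior of its support. Take $f$ positive and continuous on $J$ and zero elsewhere. Under $Q$ the density is $g(z)=e^zf(z)$, so $0\in J$ and (L) is symmetric in the classes. Assumption (L) holds for Gaussian classes with a common covariance matrix. More generally, it holds for two members of a natural exponential family with log-concave densities.

### II.2 Memoryless and Balanced Tests

A *rule* $\delta$ assigns to each observation the probabilities $\delta^-,\delta^+,\delta^0$ of deciding class 1, deciding class 2, and continuing. Their means are $p^-,p^+,p^0$ under $P$ and $q^-,q^+,q^0$ under $Q$.

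A *memoryless test* is a sequence of rules $T=(\delta_1,\delta_2,\dots)$, randomized independently at different iterations. Put $s_t=p_1^0\cdots p_t^0$ and $r_t=q_1^0\cdots q_t^0$, with $s_0=r_0=1$. The error probabilities and expected sample sizes are
$$\alpha=\sum_{t\ge1}s_{t-1}p_t^+,\qquad \beta=\sum_{t\ge1}r_{t-1}q_t^-,\qquad n_1=\sum_{t\ge0}s_t,\qquad n_2=\sum_{t\ge0}r_t. \tag{II.1}$$
A test is *dominated* if another memoryless test reduces one of these four numbers and increases none.

For $b<a$, the test $S(b,a)$ decides class 1 when $Z\le b$, decides class 2 when $Z\ge a$, and otherwise continues. It is *balanced* if $0<p^0=q^0<1$. Its two expected sample sizes then have a common value $n$.

Let $\psi(z)=P(Z\le z)-Q(Z\le z)$. This function vanishes outside $J$ and has derivative $(1-e^z)f(z)$ on $J$. Hence $S(b,a)$ is balanced exactly when $b<0<a$ and
$$\psi(b)=\psi(a)=\ell\quad\text{for some }\ell\in(0,\psi(0)). \tag{II.2}$$
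There is one balanced test for each $\ell$, and consequently one for each $n>1$.

### II.3 Convergence of the Optimal Thresholds

Fix sampling costs $k_1,k_2>0$ and define
$$x(T)=\alpha+k_1n_1,\qquad y(T)=\beta+k_2n_2,\qquad R(u,T)=x(T)+e^uy(T).$$
Every Bayes risk with positive priors, error losses and costs per observation is a multiple of such an $R$. The number $u$ is the prior log-odds weighted by the losses.

Let $V(u)=\inf_TR(u,T)$. Deciding without an observation costs $W(u)=\min(1,e^u)$, so sampling is worthwhile on $C=\{u:V(u)<W(u)\}$.

**Theorem 1:** *Assume (L), and suppose $C$ is not empty.*

*i) Exactly one balanced test $S^*=S(b,a)$ satisfies*
$$x+y<1,\qquad e^{a-b}xy=(1-x)(1-y). \tag{II.3}$$
*Up to null sets, it is the only optimal memoryless test at $u^*=\log\frac{1-x}{y}-a$.*

*ii) At every $u\in C$ an optimal memoryless test exists. Each such test uses two thresholds $b_t<a_t$ and continues with positive probability at every iteration. The log-odds $u_t=u+\log(r_t/s_t)$ converge monotonically to $u^*$, and $(b_t,a_t)\to(b,a)$.*

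Three lemmas are needed.

**Lemma 1:** *At most one balanced test satisfies (II.3).*

**Proof:** Index the balanced tests by $\ell$, and write
$$A=e^a,\quad B=e^b,\quad K_+=(A-1)f(a),\quad K_-=(1-B)f(b).$$
Let $M=p^++p^-=q^++q^-$. Then $\ell=p^--q^-=q^+-p^+$, and
$$Mx=p^++k_1,\quad M(1-x)=p^--k_1,\quad My=q^-+k_2,\quad M(1-y)=q^+-k_2.$$
Differentiating (II.2) with respect to $\ell$ gives $a'=-1/K_+$ and $b'=1/K_-$. Hence
$$(p^+)'=\frac1{A-1},\quad (q^+)'=\frac A{A-1},\quad (p^-)'=\frac1{1-B},\quad (q^-)'=\frac B{1-B}.$$
These derivatives are positive, so the values of $\ell$ with $x<1$ and $y<1$ form an interval. On it, define the continuously differentiable function
$$\Lambda(\ell)=a-b+\log\frac{(p^++k_1)(q^-+k_2)}{(p^--k_1)(q^+-k_2)}.$$
Every solution of (II.3) is a zero of $\Lambda$. It is enough to show that $\Lambda'<0$ at each zero. Now
$$\Lambda'=-\frac1{K_+}-\frac1{K_-}+\frac DM,\qquad D=\frac{1/x-A/(1-y)}{A-1}+\frac{B/y-1/(1-x)}{1-B}. \tag{II.4}$$

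At a zero, $Ax/(1-y)$ and $B(1-x)/y$ have a common value $c$. Put $\xi=x(A-1)$ and $\eta=(1-x)(1-B)$. Then
$$c=c(1-y)+cy=Ax+B(1-x)=1+\xi-\eta,$$
and therefore
$$D=\frac{1-c}{\xi}+\frac{c-1}{\eta}=\frac{(\eta-\xi)^2}{\xi\eta}.$$

Suppose first that $\xi\le\eta$, so that $D\le\eta/\xi-1$. Since $k_1>0$ and $q^-\le Bp^-$,
$$M\xi>(A-1)p^+,\qquad M\eta<(1-B)p^-\le p^--q^-=q^+-p^+.$$
It follows that
$$D<\frac{q^+-Ap^+}{(A-1)p^+}.$$
A log-concave density has a nondecreasing hazard rate. Thus $P(Z>z)\le p^+f(z)/f(a)$ for $z\ge a$, and
$$q^+-Ap^+=\int_a^\infty e^zP(Z>z)\,dz\le\frac{p^+q^+}{f(a)}.$$
So $D<q^+/K_+<M/K_+$, and (II.4) is negative.

If $\xi>\eta$, interchange the classes. This replaces $(x,A,B,K_+)$ by $(y,1/B,1/A,K_-)$. At a zero of $\Lambda$ it replaces $\xi/\eta$ by its reciprocal and leaves $D$ unchanged. The preceding argument gives $D<M/K_-$, and (II.4) is again negative. ∎

Some notation is required for the next lemma. Let
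$$G_T(w)=\max\{0,\,W(w)-R(w,T)\}.$$
This function vanishes identically unless $x(T)+y(T)<1$. In that case it is positive exactly on
$$I(T)=\Big(\log\frac{x}{1-y},\ \log\frac{1-x}{y}\Big). \tag{II.5}$$
This interval contains $0$ and lies in $(\log k_1,-\log k_2)$. The set $C$ is the union of these intervals, so it is a bounded open interval. Its closure is written $\bar C$. With $f_u(w)=f(w-u)$, put
$$H(u,T)=\int G_Tf_u\,dw,\qquad m(u,I)=\log\frac{\int_Ie^wf_u\,dw}{\int_If_u\,dw}.$$
The notation $(\delta,T)$ means the rule $\delta$ followed by the test $T$.

**Lemma 2:** *Let $u\in\bar C$. Optimal tests at $u$ exist, and $\max_TH(u,T)>0$. The test $(\delta,T)$ is optimal if and only if $T$ maximizes $H(u,\cdot)$ and $\delta$ is almost surely the threshold rule with continuation interval $I(T)-u$. In that case $p^0>0$, and $T$ is optimal at*
$$u'=u+\log(q^0/p^0)=m(u,I(T))\in I(T)\cap(u+J).$$
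*If $\Gamma(u)$ is the set of values $u'$ so obtained, then $\Gamma$ has a closed graph on $\bar C$.*

**Proof:** The rules form a weak-star compact subset of $L^\infty(P)^3$. Hence the attainable vectors $(p^-,p^+,q^-,q^+)$ form a compact set. Regard a test as a sequence of these vectors, with the product topology. The space of tests is then compact, and $x$ and $y$ are lower semicontinuous by (II.1). So optimal tests exist.

The function $V$ is finite and concave in $e^u$, and is therefore continuous. Lower semicontinuity then gives the following fact.

(∗) If $T_j$ is optimal at $u_j$ and $u_j\to u$, every limit point of $T_j$ is optimal at $u$.

Conditioning on the first observation gives
$$R(u,(\delta,T))=k_1+e^uk_2+E_P\big[\delta^++\delta^-e^{u+Z}+\delta^0R(u+Z,T)\big].$$
For fixed $T$, this is minimized exactly by the rules that almost surely choose a cheapest of the three actions. The minimum is
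$$k_1+e^uk_2+E_PW(u+Z)-H(u,T). \tag{II.6}$$
An optimal $T$ must therefore maximize $H(u,\cdot)$.

If $0\in u+J$, any $T$ with $x+y<1$ has $H(u,T)>0$. Otherwise $u+Z$ almost surely has the sign of $u$, and so $E_PW(u+Z)=W(u)$. Since $V(u)\le W(u)$, expression (II.6) again forces $\max H>0$. The cheapest action is thus the stated threshold rule, and $p^0>0$.

The number $e^{u'}$ is an average of $e^w$ over $I(T)\cap(u+J)$, so $u'$ lies in that interval. Also
$$R(u,(\delta,T))=k_1+p^++e^u(k_2+q^-)+p^0R(u',T), \tag{II.7}$$
which shows that $T$ is optimal at $u'$. The graph is closed by (∗), because the limiting test has $p^0>0$ and $q^0>0$. ∎

**Lemma 3:** *Let $u\le v$ in $\bar C$, with $u'\in\Gamma(u)$ and $v'\in\Gamma(v)$. If $u'>v'$, then also $u'\in\Gamma(v)$ and $v'\in\Gamma(u)$.*

**Proof:** Let $T$ and $U$ be the continuation tests giving $u'$ and $v'$. Log-concavity implies
$$f_u(w_1)f_v(w_2)\ge f_u(w_2)f_v(w_1)\qquad(w_1\le w_2). \tag{II.8}$$
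Consequently $m(u,I)\le m(v,I)$ whenever both are defined. Since $u'>v'$, it follows that $I(T)\ne I(U)$.

The difference $R(w,U)-R(w,T)$ is therefore an affine function of $e^w$ that is not identically zero. It is nonpositive at $v'$ and nonnegative at $u'$. So it is strictly increasing and has a zero $w_0\in[v',u']$. Hence $\Delta=G_T-G_U$ has the sign of $w-w_0$ on $I(T)\cup I(U)$, and vanishes elsewhere.

Since $u\le v$, $v'\in v+J$ and $u'\in u+J$, both $f_u(w_0)$ and $f_v(w_0)$ are positive. Let $c=f_v(w_0)/f_u(w_0)$. By (II.8), $\Delta\,(f_v-cf_u)\ge0$ everywhere. On the other hand, Lemma 2 gives
$$\int\Delta f_v\le0\le\int\Delta f_u.$$
Both integrals must vanish, and $f_v=cf_u$ almost everywhere on $I(T)\cup I(U)$.

Thus $T$ and $U$ each maximize both $H(u,\cdot)$ and $H(v,\cdot)$. Moreover $m(v,I(T))=u'$ and $m(u,I(U))=v'$. Lemma 2 completes the proof. ∎

**Proof of Theorem 1:** Suppose first that $u\in\Gamma(u)$. Let $\delta$ be any optimal first rule at $u$ with $p^0=q^0$. By (II.7),
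$$(1-p^0)V(u)=k_1+p^++e^u(k_2+q^-).$$
So $p^0<1$, and the test $S=(\delta,\delta,\dots)$ has risk $V(u)$. Applying Lemma 2 to $S=(\delta,S)$ gives $S=S(b,a)$ with $(b,a)=I(S)-u$. By (II.5), this balanced test satisfies (II.3). Lemma 1 then determines $S$, and hence $u$. Thus $\Gamma$ has at most one fixed point.

Next let $u'\in\Gamma(u)$ with $u'\ge u$. The set $\Gamma(u')$ has an element at least $u'$: if it has a smaller element, Lemma 3 with $v=u'$ gives $u'\in\Gamma(u')$. Repeating this step produces a bounded nondecreasing sequence. Its limit is a fixed point, because the graph is closed, and it is at least $u'$. In the same way, $u'\le u$ produces a fixed point that is at most $u'$.

A fixed point therefore exists. By the first paragraph, $S^*$ exists and the fixed point is $u^*$. By the second, every element of $\Gamma(u)$ lies between $u$ and $u^*$. In particular $\Gamma(u^*)=\{u^*\}$, so every rule of an optimal test at $u^*$ is the rule of $S^*$. This proves i).

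For an optimal test at $u\in C$, Lemma 2 applies at every iteration and gives $u_{t+1}\in\Gamma(u_t)$. Hence $u_t$ is monotone, and its limit is the fixed point $u^*$. By (∗) and i), $p_t^+$ and $p_t^-$ converge to the values for $S^*$. Since $a,b\in J$, the thresholds converge too. ∎

## CHAPTER III. THE OPTIMUM PROPERTY OF BALANCED TESTS

This chapter removes the priors and costs, and then examines when the conclusion fails.

### III.1 Simultaneous Minimization of the Expected Sample Sizes

**Theorem 2:** *Assume (L). Let $S$ be a balanced test with error probabilities $\alpha,\beta$ and expected sample size $n$. Every memoryless test $T$ with $\alpha(T)\le\alpha$ and $\beta(T)\le\beta$ satisfies*
$$n_1(T)\ge n\qquad\text{and}\qquad n_2(T)\ge n.$$

**Proof:** By symmetry it suffices to treat $n_1(T)$, which may be assumed finite. For $S=S(b,a)$ one has $q^+>e^ap^+$ and $q^-<e^bp^-$, so
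$$e^{a-b}\alpha\beta<(1-\alpha)(1-\beta).$$
For $y$ slightly greater than $\beta$, define $x\in(0,1)$ by the equation in (II.3). Then $x+y<1$ because $e^{a-b}>1$. As $y\downarrow\beta$, the number $x$ tends to a limit in $(\alpha,1)$.

Choose $k_1=(x-\alpha)/n$ and $k_2=(y-\beta)/n$. With these costs $S$ satisfies (II.3), and $0\in C$. By Theorem 1, $S$ is optimal at $u^*$. As $y\downarrow\beta$, $u^*$ stays bounded, $k_2\to0$, and $k_1$ has a positive limit.

Let $T_N$ follow $T$ for $N-1$ iterations and decide class 2 at iteration $N$. Its errors are at most $\alpha+s_{N-1}$ and $\beta$, where $s_t$ refers to $T$. Its expected sample sizes are at most $n_1(T)$ and $N$. The inequality $R(u^*,T_N)\ge R(u^*,S)$ therefore gives
$$s_{N-1}+k_1n_1(T)+e^{u^*}k_2N\ge k_1n.$$
Let $y\downarrow\beta$ and then $N\to\infty$. Since $n_1(T)$ is finite, $s_{N-1}\to0$, and so $n_1(T)\ge n$. ∎

### III.2 Constant Thresholds That Can Be Improved

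The next result does not require (L).

**Theorem 3:** *Let $S(b,a)$ have $p^+>0$. Suppose that, near $b$, the distribution of $Z$ under $P$ has a positive continuous density $f$. Suppose also that either*

*i) $p^0\ne q^0$, or*

*ii) $p^0=q^0=\rho$ and $(1-e^b)f(b)>(\rho+\sqrt\rho)/2$.*

*Then changing finitely many lower thresholds gives a test with the same $\beta$ and $n_2$ and strictly smaller $\alpha$ and $n_1$. In case i) the first three lower thresholds suffice.*

**Proof:** Keep the upper threshold equal to $a$ at every iteration. Then $\alpha=p^+n_1$ and $1-\beta=q^+n_2$. It is enough to reduce $n_1$ while holding $n_2$ fixed.

As the lower threshold moves near $b$, the continuation probability under $P$ is a twice continuously differentiable function $\phi$ of the continuation probability under $Q$. Its derivatives are
$$\phi'(q^0)=e^{-b},\qquad \phi''(q^0)=e^{-b}/g(b).$$
Write
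$$\log\phi(q^0e^v)=\log p^0+\kappa v+\tfrac12\kappa_2v^2+o(v^2),\qquad \kappa=e^{-b}q^0/p^0.$$

Let $(d_t)$ have finitely many nonzero terms, with $d_0=0$ and $\sum(q^0)^td_t=0$. For small $\varepsilon$, choose the lower thresholds so that $r_t=(q^0)^t(1+\varepsilon d_t)$. Then $n_2$ is unchanged. Multiplying the continuation probabilities under $P$ gives, uniformly in $t$,
$$s_t=(p^0)^t(1+\varepsilon d_t)^\kappa\exp\Big\{\tfrac12\kappa_2\varepsilon^2\sum_{j\le t}(d_j-d_{j-1})^2+o(\varepsilon^2)\Big\}. \tag{III.1}$$

In case i), take $d_1=q^0$, $d_2=-1$, and all other terms zero. The change in $n_1$ is $\varepsilon\kappa p^0(q^0-p^0)+O(\varepsilon^2)$. This is negative for small $\varepsilon$ of the proper sign.

In case ii), put $K=(1-e^b)f(b)$. Then $\kappa=e^{-b}>1$ and
$$\kappa_2=\kappa+\frac{\rho\kappa}{g(b)}-\kappa^2=-\kappa(\kappa-1)\Big(1-\frac\rho K\Big).$$
Summing (III.1) shows that the change in $n_1$ is
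$$\tfrac12\varepsilon^2\kappa(\kappa-1)\Big[\sum_t\rho^td_t^2-\frac{1-\rho/K}{1-\rho}\sum_t\rho^t(d_t-d_{t-1})^2\Big]+o(\varepsilon^2).$$
Take $d_t=(-\sqrt\rho)^{-t}$ for $2\le t\le N$ and $d_t=0$ for $t>N$. The constraint determines $d_1$, which stays bounded as $N$ grows. The bracket equals
$$N\Big[1-\Big(1-\frac\rho K\Big)\frac{1+\sqrt\rho}{1-\sqrt\rho}\Big]+O(1).$$
The coefficient of $N$ is negative exactly when $K>(\rho+\sqrt\rho)/2$. It remains to fix $N$ large and take $\varepsilon$ small. ∎

Under (L), Theorems 2 and 3 show that a test $S(b,a)$ with $a,b\in J$ minimizes both expected sample sizes if and only if it is balanced. An unbalanced test is dominated. A balanced test is undominated, since it minimizes a combination of the four numbers in (II.1) with positive weights.

### III.3 Gamma Classes

Let the classes be gamma distributions with common shape $\nu$, and let class 2 have the larger scale. Then $Z=cX-c'$ with $c,c'>0$, and the balanced tests are again given by (II.2).

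If $\nu\ge1$, assumption (L) holds and Theorem 2 applies. If $\nu<1$, then $b\downarrow-c'$ and $(1-e^b)f(b)\to\infty$ as $n\to\infty$. By Theorem 3, every balanced test with sufficiently large $n$ is dominated.

Thus all balanced tests have the optimum property if and only if $\nu\ge1$. For example, centered spherical Gaussian classes in dimension $d$ with different variances correspond to $\nu=d/2$. The property holds for $d\ge2$ and fails for $d=1$.

## CHAPTER IV. GAUSSIAN CLASSES

This chapter measures what is lost by the schedule of [1], and what can be gained by the best schedule.

### IV.1 Assumptions

Let $P=N(-\mu,1)$ and $Q=N(\mu,1)$ with $\mu>0$ fixed, so that $Z=2\mu X$. Thresholds are stated on the scale of $X$. Let $\bar\Phi$ be the standard normal upper tail and $\lambda$ its hazard rate. The function $\lambda$ is increasing, and $v<\lambda(v)<v+1/v$ for $v>0$.

The balanced tests have thresholds $\pm h$. Their stopping probability at each iteration and their common error probability are
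$$M(h)=\bar\Phi(h-\mu)+\bar\Phi(h+\mu),\qquad \alpha_0(h)=\bar\Phi(h+\mu)/M(h).$$
As $h\to\infty$,
$$-(\log M)'(h)\sim h,\qquad -(\log\alpha_0)'(h)=(1-\alpha_0(h))\big[\lambda(h+\mu)-\lambda(h-\mu)\big]\to2\mu. \tag{IV.1}$$
The ratio $\omega(h)=\bar\Phi(h+\mu)/\bar\Phi(h-\mu)$ is decreasing. For bounded $c$,
$$\omega(h)\sim\alpha_0(h)\sim e^{-2\mu h},\qquad \bar\Phi(h+c)/\bar\Phi(h)=e^{-ch+o(h)}. \tag{IV.2}$$

### IV.2 Equal Error at Each Iteration

With true probabilities in place of their estimates, the procedure of [1, Section II.4] is as follows. Fix $\gamma>0$. At iteration $t$ use thresholds $\pm h_t$, where
$$s_{t-1}\bar\Phi(h_t+\mu)=\gamma. \tag{IV.3}$$
When there is no positive solution, use $h_t=0$, which ends the test.

**Theorem 4:** *Let this procedure have common error probability $\alpha_\gamma$ and expected sample size $n_\gamma$. Let $n^*_\gamma$ be the least expected sample size, in either class, of a memoryless test with both errors at most $\alpha_\gamma$. Then $n_\gamma/n_\gamma^*\to e/2$ as $\gamma\to0$.*

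**Proof:** Put $h=h_1$, which tends to infinity. For $s\in(s_t,s_{t-1}]$, write $\tilde h(s)=h_t$ and $\tilde s=s_{t-1}$. Since $s_{t-1}-s_t=s_{t-1}M(h_t)$,
$$n_\gamma=\int_0^1\frac{ds}{M(\tilde h(s))},\qquad \alpha_\gamma=\int_0^1\alpha_0(\tilde h(s))\,ds.$$
By (IV.3),
$$\int_{\tilde h(s)}^h\lambda(v+\mu)\,dv\le\log(1/\tilde s),$$
with equality when $\tilde h(s)>0$.

Let $D(s)=h\,(h-\tilde h(s))$. Since $\lambda(v+\mu)\ge v$, it follows that $0\le D(s)\le2\log(1/s)$. For fixed $s$ this gives $h-\tilde h(s)\to0$ and $0\le\tilde s-s\le M(\tilde h(s))\to0$. The equality case then yields $D(s)\to\log(1/s)$.

By (IV.1), the ratio $M(h)/M(\tilde h(s))$ tends to $s$, and it is at most one. Hence
$$n_\gamma M(h)\to\tfrac12.$$
Also by (IV.1),
$$h\Big[\frac{\alpha_0(\tilde h(s))}{\alpha_0(h)}-1\Big]\to2\mu\log(1/s).$$
Let $c_0$ bound $-(\log\alpha_0)'$ on $[0,\infty)$. For $h\ge4c_0$, the left side lies between $0$ and $2c_0s^{-1/2}\log(1/s)$. Dominated convergence gives
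$$\alpha_\gamma=\alpha_0(h)\Big(1+\frac{2\mu+o(1)}h\Big).$$

The balanced test with error $\alpha_\gamma$ therefore has threshold $h^*=h-(1+o(1))/h$, and $M(h^*)/M(h)\to e$. By Theorem 2, $n^*_\gamma=1/M(h^*)$. The result follows. ∎

### IV.3 Unequal Error Probabilities

Let $N_i$ be the infimum of $n_i$ over memoryless tests with errors at most $\alpha$ and $\beta$. Let $N_i^c$ be the same infimum over tests that repeat a single, possibly randomized, rule.

**Theorem 5:** *Fix $\tau\ge0$, and let $\alpha\to0$ with $\alpha/\beta=(1+\tau)e^\tau$. Then, for $i=1,2$,*
$$\frac{\log(N_i^c/N_i)}{\log(1/\alpha)}\to\frac{\tau-\log(1+\tau)}{8\mu^2}.$$

Every fixed ratio of errors is covered, after interchanging the classes if necessary.

**Proof:** Define $h$ and $\theta$ by
$$\alpha=(1+\tau)e^{-2\mu h},\qquad \beta=e^{-\tau}e^{-2\mu h},\qquad \theta=\frac{\tau-\log(1+\tau)}{4\mu}.$$
Then $\alpha\beta=e^{-4\mu(h+\theta)}$. It suffices to show that
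$$N_i^cM(h)=e^{\theta h+o(h)},\qquad N_iM(h)=e^{o(h)}. \tag{IV.4}$$
Below, $\zeta>0$ is fixed but arbitrary.

*1.) Lower bound for a repeated rule.* A rule that never stops may be ignored. For any other rule meeting the error constraints, define $h_-$ and $h_+$ by $p^-=\bar\Phi(h_--\mu)$ and $q^+=\bar\Phi(h_+-\mu)$. The Neyman–Pearson lemma gives
$$\frac{\bar\Phi(h_++\mu)}{\bar\Phi(h_--\mu)}\le\frac{p^+}{p^-}\le\frac\alpha{1-\alpha},\qquad \frac{\bar\Phi(h_-+\mu)}{\bar\Phi(h_+-\mu)}\le\frac{q^-}{q^+}\le\frac\beta{1-\beta}. \tag{IV.5}$$
Multiplying gives $\omega(h_-)\omega(h_+)\le(1+o(1))\alpha\beta$. So the larger of $h_\pm$ is at least $h+\theta-o(1)$.

If the smaller were at most $h+\theta-\zeta$, one left side in (IV.5) would be at least $e^{-(2\mu-\zeta)h+o(h)}$. This is impossible for large $h$, so both are at least $h+\theta-o(1)$. The bound follows from $n_1\ge(1-\alpha)/p^-$ and $n_2\ge(1-\beta)/q^+$.

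*2.) Upper bound for a repeated rule.* Use thresholds $-h_-$ and $h_+=h+\theta+\zeta$, with $h_-$ chosen so that $q^+/p^-=\sqrt{\alpha/\beta}$. Then $h_--h_+\to0$. By (IV.2), the errors are asymptotic to $e^{-2\mu\zeta}\alpha$ and $e^{-2\mu\zeta}\beta$, and $n_iM(h)=e^{(\theta+\zeta)h+o(h)}$.

*3.) Upper bound for a memoryless test.* Put $h'=h+\zeta$. For the first $\lfloor\tau/M(h')\rfloor$ iterations use only the upper threshold $h'$. Afterwards use $\pm h'$.

The first error is at most $(1+\tau)\alpha_0(h')$, and the second is asymptotic to $e^{-\tau}\alpha_0(h')$. Both constraints hold for large $h$. Also $n_i\le(1+\tau)/M(h')$, so $n_iM(h)\le e^{\zeta h+o(h)}$.

*4.) Lower bound for a memoryless test.* Suppose that, along a sequence $h\to\infty$, some tests meet the constraints with $\min(n_1,n_2)\le e^{-2\zeta h}/M(h)$. Put $h'=h-\zeta$ and fix $\varepsilon\in(0,1)$. Let $L$ be the first $t$ with $\min(s_t,r_t)\le\varepsilon$.

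Then $\varepsilon L\le\min(n_1,n_2)$, so $L\bar\Phi(h'-\mu)\to0$. Moreover,
$$\sum_{t\le L}(p_t^++q_t^-)\le(\alpha+\beta)/\varepsilon\to0.$$
By mutual absolute continuity, $q_t^+$ and $p_t^-$ also tend to zero uniformly for $t\le L$. Splitting the line at $h'$ or at $-h'$ gives
$$q_t^+\le e^{2\mu h'}p_t^++\bar\Phi(h'-\mu),\qquad p_t^-\le e^{2\mu h'}q_t^-+\bar\Phi(h'-\mu).$$
Together these facts imply
$$\sum_{t\le L}s_{t-1}\log\frac1{q_t^0}\le(1+\tau)e^{-2\mu\zeta}+o(1),\qquad \sum_{t\le L}e^\tau r_{t-1}\log\frac1{p_t^0}\le e^{-2\mu\zeta}+o(1). \tag{IV.6}$$

For $s,r>0$, let $\Psi(s,r)=\min(s,r)\,(2+|\log(r/s)|)$. This function is symmetric and increasing in each variable. Differentiation gives $r\,\partial_r\Psi\le s$ and $s\,\partial_s\Psi\le r$. Hence, for $0<p,q\le1$,
$$\Psi(s,r)-\Psi(sp,rq)\le s\log(1/q)+r\log(1/p).$$
Apply this along the sequence $(s_t,e^\tau r_t)$ up to time $L$. The initial value of $\Psi$ is $2+\tau$, and the final value is at most $\Psi(e^\tau\varepsilon,e^\tau)$. By (IV.6),
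$$2+\tau\le e^\tau\varepsilon\big(2+\log(1/\varepsilon)\big)+(2+\tau)e^{-2\mu\zeta}+o(1).$$
Letting $h\to\infty$ and then $\varepsilon\to0$ gives a contradiction.

Since $\zeta$ was arbitrary, (IV.4) follows. ∎

## CHAPTER V. CONCLUSION

### V.1 Concluding Remarks

Under (L), constant thresholds inside the support are optimal exactly when failing to stop carries no information about the class. A Bayes memoryless test may use its early iterations to shift the odds, but its thresholds converge to such a pair and never meet. For Gaussian classes with equal variance, a clock is worth nothing when the two errors are equal. It saves an unbounded factor when they tend to zero in any other fixed ratio.

### V.2 Suggestions for Future Work

i) The distributions have been treated as known. When the likelihood ratio increases with a scalar observation, balance suggests an order statistic rule: place the thresholds so that the fraction $1-1/n$ of each training set lies between them. Its loss for finite training sets has not been determined here.

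ii) Theorem 2 gives a sufficient condition for a balanced test to be optimal, and Theorem 3 gives a necessary one. A condition that is both, for arbitrary distributions, remains to be found.

## REFERENCES

[1] J. L. Poage, *Some Sequential, Distribution-Free Pattern Classification Procedures with Applications*, technical report, Harvard University, 1971.

[2] A. Wald and J. Wolfowitz, "Optimum character of the sequential probability ratio test," *Ann. Math. Statist.* 19 (1948), 326–339.

[3] R. E. Sherman, "Design and evaluation of a repetitive group sampling plan," *Technometrics* 7 (1965), 11–21.

[4] H. Park, Y. Moon, C.-H. Jun, S. Balamurali and J. Lee, "A variables repetitive group sampling plan for minimizing average sample number," *J. Korean Inst. Industrial Engineers* 30 (2004), 205–212.

[5] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.* 41 (1970), 765–782.

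[6] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.* 40 (1969), 828–835.

[7] J. Koplowitz, "Necessary and sufficient memory size for m-hypothesis testing," *IEEE Trans. Inform. Theory* 21 (1975), 44–46.

[8] T. M. Cover, M. A. Freedman and M. E. Hellman, "Optimal finite memory learning algorithms for the finite sample problem," *Information and Control* 30 (1976), 49–85.

[9] C. T. Mullis and R. A. Roberts, "Memory limitation and multistage decision processes," *IEEE Trans. Systems Sci. Cybernetics* 4 (1968), 307–316.

[10] N. R. Sandell, Jr., *Control of Finite-State, Finite-Memory Stochastic Systems*, Report ESL-R-545, MIT, 1974.

[11] T. Berg, O. Ordentlich and O. Shayevitz, "Statistical inference with limited memory: a survey," arXiv:2312.15225.

[12] S. Karlin, *Total Positivity*, Stanford University Press, 1968.

[13] W. D. Dechert and K. Nishimura, "A complete characterization of optimal growth paths in an aggregated model with a non-concave production function," *J. Economic Theory* 31 (1983), 332–354.

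[14] Y.-K. Che and K. Mierendorff, "Optimal dynamic allocation of attention," *Amer. Economic Review* 109 (2019), 2993–3029.
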